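# Pooling Longitudinal Data with Boundedly Many Visits: Necessary and Sufficient Conditions for Treating the Records as Independent

Claude

*Autonomous unpublished manuscript*

## Abstract

Many procedures for longitudinal data discard the subject labels and handle the pooled records as an independent sample. We determine exactly when this is justified for all such procedures at once. The subjects are independent draws from a fixed law, and each has $m$ records, some of which may be blank. Let $p_k$ be the joint density of $k$ records of one subject, relative to independence. We show that the pooled sample is contiguous to an independent sample if and only if these densities exist, $p_2$ is square integrable, $p_k$ lies in weak $L^{k/(k-1)}$ for $3\le k\le m$, and no nonconstant square integrable function has a constant within-subject total. Otherwise the two samples can be distinguished with vanishing error along a subsequence. A stratified version extends the solution of the broken sample problem, for a fixed law and equal sample sizes, from two samples to any fixed number. We also find the exact, slightly stronger conditions under which every test that is insensitive to root-$n$ perturbations keeps its level. Under them, the limit law of a regular statistic changes only by a sandwich correction. For Gaussian errors with correlation $\exp(-\theta|t-s|^a)$, observed at independent uniform times, the conditions hold if and only if $a<1$.

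KEY WORDS: Broken sample; Contiguity; Partial linear model; Sandwich formula; Wilks phenomenon; Working independence.

## 1 Introduction

In a longitudinal study, each subject is often seen only a few times, and information has to be pooled across subjects. A standard model, used by Zeger and Diggle (1994), is

$$y(t)=\alpha(t)+\boldsymbol\beta^T\mathbf x(t)+\varepsilon(t), \tag{1.1}$$

where $\alpha$ is an unknown baseline function and $\varepsilon$ is a process with mean zero.

One principle recurs in the treatment of this model by Fan and Li (2004; we refer to the manuscript version). They drop the subject labels and study their difference based estimator as though the records were independent. They borrow bandwidth selectors designed for independent data. They also expect the Wilks phenomenon of Fan, Zhang and Zhang (2001) to persist, because a short time window rarely contains two visits of one subject.

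This principle has been confirmed for particular procedures. See, for example, Lin and Carroll (2000) for kernel estimators, Cai and Yuan (2011) for smoothing splines, and Tang, Li and Guan (2016) for generalized likelihood ratio tests. We ask for which laws of a subject it is true for every procedure that ignores the labels.

The closest earlier work concerns the broken sample problem of DeGroot, Feder and Goel (1971), in which the matching between two samples of size $n$ is lost. Bai and Hsing (2005) showed that dependence cannot be detected consistently if the $\chi^2$-information of a pair is finite and its maximal correlation is below one. Jiao, Wu and Xu (2025) proved the converse, which Bai and Hsing had conjectured. Han and Niles-Weed (2024) obtained related bounds for randomly permuted independent observations. The contiguity results in these papers come from the second moment of the likelihood ratio. That method fails for three records per subject, even in the Gaussian random intercept model. Once the correlation reaches $1/2$, the variance of the grand total is at least doubled, and the second moment is infinite for every $n$.

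In this paper, we settle the question for any fixed number $m$ of records and any fixed law of a subject. No boundedness, positivity, smoothness or latent variable structure is assumed. The answer contains one condition for each order of dependence. Pairs require $L^2$, triples weak $L^{3/2}$, quadruples weak $L^{4/3}$, and so on. Together with a nondegeneracy condition, these are necessary and sufficient for all statements that hold with probability tending to one to carry over from independent data. Carrying over the levels of tests requires slightly more, and we characterize this as well. The main tool is an inequality showing that replacing one of $n$ subjects by conditionally independent records changes the pooled law by only $O(1/n)$. Analytic continuation then takes the place of the second moment calculation.

The rest of the paper is arranged as follows. Section 2 characterizes contiguity. Section 3 treats stratified approximation, levels of tests and limit laws. Section 4 applies the results to model (1.1). Proofs are given in the Appendix.

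## 2 Contiguity of the Pooled Sample

### 2.1 Formulation

A record, such as $(t,\mathbf x(t),y(t))$, takes values in a standard Borel space $\mathcal Z$. A subject supplies $m\ge2$ records $(Z_1,\dots,Z_m)$ with joint law $P$. We list them in random order, so that $P$ is exchangeable, with marginal law $\mu$. A subject with fewer than $m$ visits is completed with copies of a blank symbol.

There are $n$ independent subjects, and $P$ does not depend on $n$. The *pooled sample* is the unordered collection of all $N=mn$ records. Denote its law by $P^n$.

Partitions of $\mathcal Z$ are always finite and measurable, and null cells are ignored. Given a partition $\mathcal S$, draw a subject from $P$ and replace each record, independently, by a draw from $\mu$ conditioned on the cell of that record. Denote the resulting law by $P_{\mathcal S}$. Under $P_{\mathcal S}^n$ the cell counts have their true distribution, and given these counts the data are a stratified independent sample.

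Fix a partition $\mathcal S_0$ and let $Q=P_{\mathcal S_0}$ be the reference law. Three choices are of interest.

* If $\mathcal S_0$ is trivial, $Q^n$ is the law of $N$ independent draws from $\mu$.
* If $\mathcal S_0$ only separates the blank symbol from the rest, the numbers of visits are retained and the actual records are independent.
* If a subject has one record in each of $m$ waves and $\mathcal S_0$ consists of the waves, $Q^n$ describes $m$ independent samples. This is the broken sample problem with $m$ samples.

Recall that $P^n$ is *contiguous* to $Q^n$ if $Q^n(E_n)\to0$ implies $P^n(E_n)\to0$. This says that all consistency results, rates in probability and selection consistency results for functions of the pooled sample carry over from $Q^n$ to $P^n$.

### 2.2 Asymptotic result

When $P\ll\mu^{\otimes m}$, let $p_k$ be the density of $(Z_1,\dots,Z_k)$ with respect to $\mu^{\otimes k}$. Consider the following conditions.

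**(C1)** $P\ll\mu^{\otimes m}$ and $\int p_2^2\,d\mu^{\otimes2}<\infty$.

**(C2)** For $3\le k\le m$, $\;nP\{p_k(Z_1,\dots,Z_k)>n^{k-1}\}=O(1)$ as $n\to\infty$.

**(C3)** If $g\in L^2(\mu)$ and $\sum_j g(Z_j)$ is almost surely constant, then $g$ is constant on each cell of $\mathcal S_0$.

Condition (C2) says that $p_k$ belongs to weak $L^{k/(k-1)}(\mu^{\otimes k})$. Its threshold arises because about $n$ genuine $k$-tuples must hide among about $n^k$ accidental ones.

**Theorem 2.1** *The sequence $P^n$ is contiguous to $Q^n$ if and only if (C1), (C2) and (C3) hold. If one of them fails, there are events $E_n$ such that $P^n(E_n)\to1$ and $Q^n(E_n)\to0$ along a subsequence.*

For two waves, (C2) is empty, and the theorem reduces to the criterion of Bai and Hsing (2005) and Jiao, Wu and Xu (2025) for a fixed law and equal sample sizes.

A continuous covariate that is constant over time violates (C1), since it reveals the labels. Failure of the conditions does not mean that a particular procedure fails. The theorem may also be applied to a part of the record, as in Section 4.2.

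## 3 Statistical Inference from the Pooled Sample

### 3.1 Approximation by stratified samples

Contiguity does not determine limit distributions. For these we need the following strengthening of (C2).

**(C2′)** For $3\le k\le m$, $\;nP\{p_k(Z_1,\dots,Z_k)>n^{k-1}\}\to0$.

It holds whenever $p_k\in L^{k/(k-1)}(\mu^{\otimes k})$ for these $k$. We write $\|\cdot\|$ for the total variation norm, so that a probability measure has norm one.

**Theorem 3.1** *We have*

$$\inf_{\mathcal S}\ \limsup_{n\to\infty}\|P^n-P_{\mathcal S}^n\|=0$$

*if and only if (C1) and (C2′) hold and (C3) holds for some partition $\mathcal S_0$.*

Thus, under these conditions, the dependence that survives pooling is carried, to any accuracy, by finitely many cell counts.

### 3.2 Sampling properties

In the rest of this section and in Section 4, $\mathcal S_0$ is trivial. For bounded $h$ with $\int h\,d\mu=0$, let $Q_h^n$ be the law of $N$ independent draws from $(1+h/\sqrt N)\mu$. Call a sequence of events *local* if

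$$Q_h^n(E_n)-Q^n(E_n)\to0\quad\text{for every such }h.$$

A *conserved phase* is a measurable function $\chi$ from $\mathcal Z$ to the unit circle such that $\prod_j\chi(Z_j)$ is almost surely constant. The next condition excludes parity constraints.

**(C3′)** Every conserved phase is constant.

It implies (C3), as one sees by taking $\chi=e^{iug}$. It holds if $p_m>0$ almost everywhere.

**Theorem 3.2** *(i) We have $P^n(E_n)-Q^n(E_n)\to0$ for every local sequence of events if and only if (C1), (C2′) and (C3′) hold.*

*(ii) Assume these three conditions. Let $T_n$ be a $d$-dimensional function of the pooled sample, and let $\psi\in L^2(\mu)^d$ have mean zero. Suppose that, for some law $\nu$ and every bounded $h$ with mean zero,*

$$T_n-\int\psi h\,d\mu\ \xrightarrow{\mathcal L}\ \nu\quad\text{under }Q_h^n. \tag{3.1}$$

*Then $\nu=N(0,\operatorname{cov}\psi(Z_1))*\nu_0$ for some law $\nu_0$, and under $P^n$,*

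$$T_n\ \xrightarrow{\mathcal L}\ N\Big(0,\ m^{-1}\operatorname{cov}\sum_{j=1}^m\psi(Z_j)\Big)*\nu_0 .$$

Assumption (3.1) involves independent data only, and the factorization of $\nu$ is Hájek's (1970) convolution theorem. For a regular root-$n$ estimator, the Gaussian factor acquires the sandwich variance and the other factor is unchanged. When $\psi=0$, the whole limit law is unchanged, whether or not it is normal.

### 3.3 An example

Let $m=3$, let $\mu$ be uniform on $\mathbb R/\mathbb Z$, and let $p_3=w(z_1+z_2+z_3)$, where $w(x)\propto|x|^{-a}$ on $[-1/2,1/2]$ and $0<a<1$. The records are pairwise independent, and (C1) and (C3′) hold. Since $nP\{p_3>n^2\}$ has exact order $n^{3-2/a}$, there are three cases.

* If $a<2/3$, then $\|P^n-Q^n\|\to0$; see Appendix A.3.
* If $a=2/3$, contiguity holds, but some local test loses its level.
* If $a>2/3$, contiguity fails.

Hence the higher order conditions cannot be replaced by conditions on pairs, and (C2) and (C2′) mark different boundaries.

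## 4 An Application

### 4.1 Gaussian errors

Take the records to be $(t_j,\varepsilon(t_j))$, $j=1,\dots,m$. Adding $\alpha(t_j)$ to the second coordinate does not affect the conditions. Assume that the times have a joint density, relative to the product of their marginals, that is bounded above and away from zero. Let $\varepsilon$ be a Gaussian process with positive variance, independent of the times. Let $\mathbf R$ be the correlation matrix of a subject's errors given the times.

**Theorem 4.1** *In this setting, (C1), (C2′) and (C3′) hold if $E\lambda_{\min}(\mathbf R)^{-1}<\infty$, while (C1) fails if $E(1-R_{12}^2)^{-1}=\infty$. In particular, for independent uniform times on $[0,1]$ and correlation $\exp(-\theta|t-s|^a)$, with $\theta>0$ and $0<a\le2$, the three conditions hold if $a<1$ and contiguity fails if $a\ge1$.*

Thus every random intercept model with Gaussian measurement error is covered, however strong the correlation. The error process in the simulations of Fan and Li has $a=1$ and no measurement error. It lies just outside the range in which all procedures can be justified at once.

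### 4.2 Partial residuals and goodness-of-fit

Fan and Li estimate $\boldsymbol\beta$ first and then apply methods for independent data to the partial residuals. The next result supports this step. It allows continuous covariates that are constant over time.

**Corollary 4.1** *In model (1.1) and the setting of Section 4.1, suppose that $\varepsilon$ is independent of the times and covariates, that the eigenvalues of its within-subject covariance matrix lie between two positive constants, and that $E\sum_j|\mathbf x(t_j)|^2<\infty$. Let $\widehat{\boldsymbol\beta}$ be any root-$n$ consistent estimator, rounded to the grid $n^{-1/2}\mathbb Z^d$. Then the law of the pooled pairs $(t_{ij},y_{ij}-\widehat{\boldsymbol\beta}^T\mathbf x_{ij})$ is contiguous to that of $N$ independent copies of $(t,\alpha(t)+\varepsilon(t))$.*

For example, a bandwidth selector whose loss, divided by the smallest attainable loss, tends to one in probability for independent data keeps this property.

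Now consider testing a linear family of baselines, with $\boldsymbol\beta$ known, by a linear smoother that reproduces the family. Under the null hypothesis, the difference of the unweighted residual sums of squares has the form $\boldsymbol\varepsilon^T\mathbf A\boldsymbol\varepsilon$. Here $\mathbf A$ is symmetric and is computed from the times without the labels. The errors need not be Gaussian in the next result.

**Corollary 4.2** *Let the records $(t,\varepsilon)$ satisfy (C1), (C2′) and (C3′). Suppose that under $\mu$, $\varepsilon$ is independent of $t$, with mean zero, variance $\sigma^2>0$ and a finite fourth moment. Suppose that, for independent times, $\|\mathbf A\|_{op}=O_P(1)$, $\operatorname{tr}\mathbf A^2\to\infty$ and $\sum_iA_{ii}^2/\operatorname{tr}\mathbf A^2\to0$ in probability. Then under $P^n$,*

$$\frac{\boldsymbol\varepsilon^T\mathbf A\boldsymbol\varepsilon-\sigma^2\operatorname{tr}\mathbf A}{\sigma^2(2\operatorname{tr}\mathbf A^2)^{1/2}}\ \xrightarrow{\mathcal L}\ N(0,1).$$

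This is a Wilks type result for working independence, of the kind obtained directly by Tang, Li and Guan (2016). The covariance weighted statistic of Fan and Li uses the labels and is not covered. Nor do we treat unbounded numbers of visits or laws that change with $n$.

## Appendix

Throughout, $C$ denotes a constant that may depend on $P$ and on the partitions $\mathcal S_0$ and $\mathcal S_*$. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions refer to products of $\mu$.

### A.1 Proof of Theorem 2.1

Let $\mathcal M$ be the space of finite signed measures on finite multisets of records. The product $ab$ is the image of $a\otimes b$ under union. It is commutative, and $\|ab\|\le\|a\|\|b\|$. We identify a measure on $\mathcal Z^k$ with its image in $\mathcal M$, so that $P^n$ is the $n$th power of $P$.

If $\gamma\in L^2(P)$ has mean zero, then $(\gamma P)P^j$ is the image of the measure with density $(j+1)^{-1}\sum_i\gamma(\xi_i)$ with respect to the law of $j+1$ independent subjects $\xi_i$. Hence

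$$\|(\gamma P)P^j\|\le (j+1)^{-1/2}\|\gamma\|_{L^2(P)}. \tag{A.1}$$

Assume (C1) until the proof of necessity. We use two operators. The first is $\Omega=I+(m-1)K$, acting on functions with mean zero, where $K$ has kernel $p_2$. It satisfies $\operatorname{var}\sum_jg(Z_j)=m\langle g,\Omega g\rangle$. Since $K$ is compact, $\Omega$ is boundedly invertible on the orthogonal complement of its null space.

For the second, put $Z=Z_1$ and $Y=(Z_2,\dots,Z_m)$, and let $Z'$ be a conditionally independent copy of $Z$ given $Y$. Then $Hh(z)=E\{h(Z)\mid Z'=z\}$ defines a nonnegative definite contraction on $L^2(\mu)$. The pair $(Z,Z')$ has a density $w$ with respect to $\mu^{\otimes2}$. Truncating $w$ at $L$ gives a compact operator and changes $Hh$ by at most $\|h\|_2\Pr(w>L)^{1/2}$ in $L^1$. Thus $H:L^2\to L^1$ is compact.

**Lemma A.1** *Under (C1) and (C3), there is a partition $\mathcal S_*$, refining $\mathcal S_0$, on whose cells every conserved phase is constant. Moreover, some positive power of each conserved phase is constant on the cells of $\mathcal S_0$.*

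*Proof.* A conserved phase satisfies $\chi(Z)=\chi(Z')$, so $H\chi=\chi$. The conserved phases therefore form a compact group in $L^1$. We show that those constant on the cells of $\mathcal S_0$ form an open subgroup.

Otherwise, there are $\chi_l=e^{i\theta_l}\to1$ outside the subgroup, with $|\theta_l|\le\pi$ and $\|\theta_l\|_2\to0$. Subtract from $\theta_l$ its projection on $\{g:\sum_jg(Z_j)\text{ is constant}\}$, and call the result $g_l$. By (C3), this space consists of functions constant on the cells of $\mathcal S_0$. Thus $g_l\ne0$, $\|g_l\|_2\to0$ and $|g_l|\le\pi+o(1)$. Also $\sum_jg_l(Z_j)\in c_l+2\pi\mathbb Z$ almost surely, for constants $c_l\to0$.

For large $l$, this bounded sum can differ from $c_l$ only if two records fall in $B_l=\{|g_l|>1/m\}$. That event has probability at most

$$m^2\mu(B_l)\|p_21_{B_l\times B_l}\|_2=o(\|g_l\|_2^2).$$

Hence $\langle g_l,\Omega g_l\rangle=o(\|g_l\|_2^2)$, contradicting the invertibility of $\Omega$ off its null space.

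The subgroup thus has a finite index $L$, and contains $\chi^L$ for every conserved phase $\chi$. So each $\chi$ takes finitely many values. Let $\mathcal S_*$ be generated by $\mathcal S_0$ and one representative of each coset. ∎

Fix a partition $\mathcal S_*=\{S_a\}$ on whose cells the conserved phases are constant. Lemmas A.2–A.5 use only this property, (C1) and (C2).

Let $\mu_a=\mu(\cdot\mid S_a)$ and $\Pi h=h-E(h\mid\mathcal S_*)$. A *monomial* is a product of the $\mu_a$. A *pattern* is a vector $c=(c_1,\dots,c_m)$ for which $S_c=\prod_iS_{c_i}$ has positive $P$-probability. Put $\mu_c=\prod_i\mu_{c_i}$ and $\mu_{c\setminus A}=\prod_{i\notin A}\mu_{c_i}$. For each $a$, choose a monomial $u_a$ such that $\mu_au_a=\mu_c$ for some pattern $c$.

For $z\in S_a$ let $d_z=\delta_z-\mu_a$, and define

$$D_k(q)=\int d_{z_1}\cdots d_{z_k}\,q(z)\,d\mu^{\otimes k}(z).$$

Then $D_1(h)=(\Pi h)\mu$ and $\|D_k(q)\|\le2^k\|q\|_1$. If $\Gamma=\gamma\mu^{\otimes m}\ll P$, expanding $\prod_i(\mu_{c_i}+d_{z_i})$ gives

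$$\Gamma=\sum_c\ \sum_{A\subset\{1,\dots,m\}}D_{|A|}(\gamma_{c,A})\,\mu_{c\setminus A}. \tag{A.2}$$

Here $\gamma_{c,A}$ is $\gamma1_{S_c}$ with the variables outside $A$ integrated out, and $D_0(\gamma_{c,\emptyset})=\Gamma(S_c)$. Finally, define the nonincreasing sequences

$$\sigma_j=\sup_{\|h\|_2\le1}\|D_1(h)P^j\|,\qquad \tau_j=\max_c\|(\mu_c-P)P^j\| .$$

The next lemma is in the spirit of Choquet and Deny (1960).

**Lemma A.2** *We have $\sigma_j\to0$.*

*Proof.* Write $a\approx b$ if $\|(a-b)P^j\|\to0$. This relation is preserved by sums, products and norm limits, and a common factor $P$ may be cancelled. By (A.1) and truncation, $\Gamma\approx P$ for every probability measure $\Gamma\ll P$.

Let $\kappa(z,y)=p_m(z,y)/p_{m-1}(y)$. Given $Z=z$, the pair $(Z',Y)$ has the law $P_z$ with density $\kappa(z,y)$ relative to $P$. The same holds with $Z$ and $Z'$ interchanged. Consider $\Lambda_h=E\{h(Z)\delta_Z\delta_Y\delta_{Z'}\}$, where $\|h\|_2\le1$. Conditioning on $Z$ gives

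$$\|\{\Lambda_h-(h\mu)P\}P^j\|\le\Big\{\int\|(P_z-P)P^j\|^2d\mu(z)\Big\}^{1/2}\to0 .$$

Conditioning on $Z'$, truncating $\kappa$ at $L$ and using (A.1) gives

$$\|\{\Lambda_h-((Hh)\mu)P\}P^j\|\le L(j+1)^{-1/2}+2\Pr\{\kappa(Z',Y)>L\}^{1/2}.$$

Consequently,

$$\sup_{\|h\|_2\le1}\|((h-Hh)\mu)P^j\|\to0. \tag{A.3}$$

The powers of $H$ converge strongly to conditional expectation on the $\sigma$-field of sets $B$ with $1_B(Z)=1_B(Z')$ almost surely. This $\sigma$-field is purely atomic. Indeed, splitting a nonatomic part into many equal pieces would put a fixed mass of $(Z,Z')$ on a set of arbitrarily small product measure. Denote the atoms by $O_b$, and put $\nu_b=\mu(\cdot\mid O_b)$. By (A.3), for $h\in L^2$,

$$h\mu\approx\sum_b\Big(\int_{O_b}h\,d\mu\Big)\nu_b. \tag{A.4}$$

Consider a box $\prod_iO_{b_i}$ of positive $P$-probability. Approximate the conditional density of $P$ on this box by sums of product functions. Then (A.4) shows that the conditional law is $\approx\prod_i\nu_{b_i}$. Hence $\prod_i\nu_{b_i}\approx P$.

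In the free abelian group with generators $e_b$, take the subgroup generated by differences of the vectors $\sum_ie_{b_i}$ of these boxes. If $e_b-e_{b'}$ belongs to it, then $\nu_bP^l\approx\nu_{b'}P^l$ for some $l$, and so $\nu_b\approx\nu_{b'}$. If it does not, a character of the quotient group defines a conserved phase that takes different values on $O_b$ and $O_{b'}$. Thus $\nu_b\approx\nu_{b'}$ whenever both atoms meet the same cell $S_a$ in positive measure.

It now follows from (A.4) that $h\mu\approx0$ whenever $h=\Pi h$. For these $h$ we also have $(Hh)\mu\approx0$. The latter convergence is uniform over $\|h\|_2\le1$, because $H:L^2\to L^1$ is compact. Together with (A.3), this proves the lemma. ∎

By (C2), $P(p_k>u)\le Cu^{-1/(k-1)}$. Integrating this bound shows that, for $k\ge3$ and $t>0$,

$$\|p_k1\{p_k>t^{k-1}\}\|_1\le C/t,\qquad \|p_k1\{p_k\le t^{k-1}\}\|_2^2\le Ct^{k-2}. \tag{A.5}$$

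Under (C2′), both constants can be replaced by $o(1)$ as $t\to\infty$.

**Lemma A.3** *Let $R\in\mathcal M$ be a probability measure and let $s>0$. Suppose that $\|D_1(h)R\|\le s\|h\|_2$ for all $h$ vanishing on a set $B$. Then*

$$\|D_k(q)R^k\|\le(2s)^k\|q\|_2 \tag{A.6}$$

*whenever $q$ vanishes outside $(B^c)^k$. If $B=\emptyset$, $2\le k\le m$ and $|q|\le p_k$, then*

$$\|D_k(q)R^m\|\le Cs^2. \tag{A.7}$$

*Under (C2′), this bound is $o(s^2)$ as $s\to0$ for $k\ge3$.*

*Proof.* We use the Gaussian randomization of Marcinkiewicz and Zygmund (1939). It suffices to take a finite sum $q=\sum_lh_l\otimes e_l$, where the $h_l$ vanish on $B$ and the $e_l$ are orthonormal on $(B^c)^{k-1}$. Let $v_l$ be the density of $D_1(h_l)R$ with respect to $\nu=\mu R$. Apply the hypothesis to $\sum_lG_lh_l$, with independent standard normal $G_l$, and take expectations. This gives $\int(\sum_lv_l^2)^{1/2}d\nu\le2s\|q\|_2$. Since

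$$D_k(q)R^k=\int\delta_x\,D_{k-1}\Big(\sum_lv_l(x)e_l\Big)R^{k-1}\,d\nu(x),$$

(A.6) follows by induction. For $k=2$ it implies (A.7). For $k\ge3$, split $q$ as in (A.5) with $t=s^{-2}$. Use the $L^1$ bound on the upper part and (A.6) on the lower part. ∎

**Lemma A.4** *We have $\sigma_j+\tau_j\le C(j+1)^{-1/2}$.*

*Proof. Step 1: estimates for monomials.* Apply (A.2) to $P(\cdot\mid S_c)$. Its term of order zero is $\mu_c$, and its other kernels are bounded by $Cp_{|A|}$. By (A.1), (A.7) and $\sigma_j\le1$,

$$\tau_{mj}\le C(j^{-1/2}+\sigma_j). \tag{A.8}$$

Next let $c_i=a$, $u=\mu_{c\setminus\{i\}}$ and $\mu_au_a=\mu_{c'}$. The identity $(u-u_a)P=(u-u_a)(P-\mu_c)+u(\mu_c-\mu_{c'})$ gives

$$\|(\mu_{c\setminus\{i\}}-u_{c_i})P^{j+1}\|\le4\tau_j. \tag{A.9}$$

Let $v_c$ be the vector of cell counts of the pattern $c$. If $\sum_c\lambda_cv_c=0$, then for large $j$,

$$\Big\|\sum_c\lambda_c\mu_cP^{3j}\Big\|\le C\tau_j^2\max_c|\lambda_c|. \tag{A.10}$$

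To see this, note that the solutions $\lambda$ have a basis of integer vectors. For such a vector, $\sum_c\lambda_c=0$ and $\prod_c\mu_c^{\lambda_c^+}=\prod_c\mu_c^{\lambda_c^-}$, with the same number $L$ of factors on both sides. Substitute $\mu_c=P+(\mu_c-P)$. This expresses $P^{L-1}\sum_c\lambda_c\mu_c$ as a sum of terms with at least two factors of the form $\mu_c-P$, and (A.10) follows.

*Step 2: a recursion.* Fix $\eta\in(0,1]$ and $M>0$. Call $s$ *admissible for $j$* if $s\ge j^{-1/2}$ and there is a set $B$, with $\mu(B)\le Ms^2$, such that $\|D_1(h)P^j\|\le s\|h\|_2$ for all $h$ vanishing on $B$.

In this step, $C$ does not depend on $\eta$ or $M$. The symbol $o(s)$ refers to $s\to0$ with $\eta$ and $M$ fixed, uniformly in $j$, $B$ and $h$. If $s$ is admissible, then $\sigma_j\le(1+2\sqrt M)s$. By (A.8), both $\sigma_j\tau_{mj}$ and $\tau_{mj}^2$ are $o(s)$.

Put $t=\eta^2/s^2$, and define

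$$e(z)=\sum_{k=2}^{m-1}P\{p_{k+1}>t^k\mid Z_1=z\},\qquad B'=\{e>\eta^4\}.$$

By (A.5), $\|e\|_1\le Cs^2/\eta^2$. Hence

$$\mu(B')\le Cs^2/\eta^6,\qquad \|e1_{(B')^c}\|_2\le C\eta s. \tag{A.11}$$

Let $h$ be supported in $S_a\setminus B'$, with $\|h\|_2\le1$. If $\Omega g_0=0$, then every $e^{iug_0}$ is a conserved phase, so $g_0$ is constant on the cells and orthogonal to $\Pi h$. We can therefore solve $\Omega g=\Pi h$, with $g$ orthogonal to the null space and $\|g\|_2\le C$. The function $g-h=(\Pi-I)h-(m-1)Kg$ ranges over a relatively compact subset of $L^2$. Since $h$ vanishes on $B'$, it follows that $\|g1_{B'}\|_2=o(1)$.

Take $\Gamma=g(z_1)P$. By (A.1), $\|\Gamma P^{3mj}\|\le Cj^{-1/2}$. The first order kernels in (A.2) satisfy

$$\|\gamma_{c,\{i\}}\|_2\le C,\qquad \sum_{c,i}\gamma_{c,\{i\}}=\Omega g=\Pi h .$$

We bound the terms of (A.2) after multiplication by $P^{3mj}$.

(a) *Terms with $A=\emptyset$.* The coordinates of $\sum_c\Gamma(S_c)v_c$ are $\int_{S_b}\Pi h\,d\mu=0$. By (A.10), these terms together contribute $o(s)$.

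(b) *Terms with $|A|=1$.* By (A.9), replacing each $\mu_{c\setminus\{i\}}$ by $u_{c_i}$ costs at most $C\sigma_j\tau_{mj}=o(s)$. Since $\Pi h$ is supported in $S_a$, the terms then sum to $D_1(h)u_a$.

In each remaining term put $k=|A\setminus\{1\}|$. Let $q\le p_{k+1}$ be the marginal of $p_m1_{S_c}$ on $A\cup\{1\}$. Conditioning on $z_1$ bounds the contribution of any part $q'$ of $q$ by

$$2\int|g(z)|\ \|D_k(q'(z,\cdot))P^{kj}\|\,d\mu(z). \tag{A.12}$$

(c) *Terms with $A=\{1,i\}$.* The part where $p_2\le s^{-1/2}$ contributes at most $C\sigma_j^2s^{-1/2}$, by (A.6) in both variables. The rest contributes at most $C\sigma_j\|p_21\{p_2>s^{-1/2}\}\|_2$, by (A.12). Both bounds are $o(s)$.

(d) *Terms with $k\ge2$.* Split $q$ into three parts and use (A.12). The part where some variable other than $z_1$ lies in $B$ contributes at most

$$C\iint|g(z)|p_2(z,z')1_B(z')\,d\mu^{\otimes2}\le C\mu(B)^{1/2}\|p_21_{\mathcal Z\times B}\|_2=o(s).$$

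Of the remainder, the part where $p_{k+1}\le t^k$ contributes at most $Cs^kt^{(k-1)/2}\le C\eta s$, by (A.5) and (A.6). By (A.11) and $e\le m$, the last part contributes at most

$$C\int|g|e\,d\mu\le C\eta s+C\mu(B')^{1/2}\|g1_{B'}\|_2=C\eta s+o(s).$$

Combining (a)–(d) yields $\|D_1(h)u_aP^{3mj}\|\le Cj^{-1/2}+C\eta s+o(s)$. Multiply by $\mu_a$, and then replace $\mu_au_a$ by $P$ at a cost of $\sigma_j\tau_{mj}$. Summing over the cells, we obtain, for every $h$ vanishing on $B'$,

$$\|D_1(h)P^{4mj}\|\le\{C_0j^{-1/2}+C_0\eta s+o(s)\}\|h\|_2,$$

where $C_0\ge1$ does not depend on $\eta$ or $M$.

Let $\theta=1/(4\sqrt m)$ and $\eta=\theta/(2C_0)$. Choose $M$ so large that (A.11) gives $\mu(B')\le M\theta^2s^2$. Then there is $s_0>0$ with the following property: if $s\le s_0$ is admissible for $j$, then $\theta s+C_0j^{-1/2}$ is admissible for $4mj$.

*Step 3: iteration.* By Lemma A.2, we can choose $j_1$ such that $s_1=\max(\sigma_{j_1},j_1^{-1/2})\le s_0$ and $C_0j_1^{-1/2}\le s_0/2$. Put $j_{l+1}=4mj_l$ and $s_{l+1}=\theta s_l+C_0j_l^{-1/2}$. Each $s_l$ is at most $s_0$ and is admissible for $j_l$. Moreover,

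$$s_{l+1}\sqrt{j_{l+1}}=\tfrac12s_l\sqrt{j_l}+2C_0\sqrt m .$$

Thus $\sigma_{j_l}\sqrt{j_l}$ is bounded. Monotonicity and (A.8) complete the proof. ∎

Let $Q_*=P_{\mathcal S_*}$ and $\Delta=P-Q_*$. Apply (A.2) to $P$, and denote its kernels by $p_{c,A}\le p_{|A|}$. The terms of order zero sum to $Q_*$. The kernels $p_{c,\{i\}}$ with $c_i=a$ sum to $m1_{S_a}$, which $D_1$ annihilates. Therefore

$$\Delta=\sum_{c,i}D_1(p_{c,\{i\}})(\mu_{c\setminus\{i\}}-u_{c_i})+\sum_c\sum_{|A|\ge2}D_{|A|}(p_{c,A})\mu_{c\setminus A}. \tag{A.13}$$

The law $Q_*$ has a bounded density and the same patterns as $P$, and its conserved phases are constant on the cells. So Lemma A.4 and (A.9) also hold with $Q_*$ in place of $P$. By (A.7), (A.9) and (A.13),

$$\|\Delta P^j\|+\|\Delta Q_*^j\|\le C/(j+1). \tag{A.14}$$

Let $\rho$ be a seminorm on bounded sequences $a=(a_n)$ in $\mathcal M$, with $\rho(a)\le2\limsup\|a_n\|$. Call $a$ *null* if $\rho(a)=0$. Assume that bounded sequences of linear combinations of monomials are null. Assume also that null sequences are preserved by termwise products and by any reindexing $n\mapsto\ell(n)\to\infty$. The next proof combines an expansion of the type used by Bergström (1951) with the usual derivative estimate for analytic semigroups.

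**Lemma A.5** *If $(n\Delta Q_*^{n-1})$ is null, then so is $(P^n)$.*

*Proof.* For $0\le\lambda\le1$ put $W_\lambda=Q_*+\lambda\Delta$ and $F_n(\lambda)=W_\lambda^n$. The measure $W_\lambda^j$ is a mixture of products $P^iQ_*^{j-i}$, in which one exponent is at least $j/2$. By (A.14), $\|\Delta W_\lambda^j\|\le C/(j+1)$.

For $1\le r\le n$ and $\ell=\lfloor n/r\rfloor$, the $r$th derivative is

$$F_n^{(r)}(\lambda)=\frac{n(n-1)\cdots(n-r+1)}{\ell^r}\,(\ell\Delta W_\lambda^{\ell-1})^r\,W_\lambda^{n-r\ell}.$$

It vanishes for $r>n$. Hence $\|F_n^{(r)}(\lambda)\|\le(2Cr)^r\le r!\,C_1^r$, uniformly in $n$ and $\lambda$. The same formula shows that $(F_n^{(r)}(0))$ is null for each $r\ge1$, and this is clear for $r=0$.

Suppose that the derivatives of all orders are null at $\lambda_0$. Taylor's formula gives, for every $L$,

$$\rho\big((F_n^{(r)}(\lambda))\big)\le2\,\frac{(r+L)!}{L!}\,C_1^{r+L}|\lambda-\lambda_0|^L .$$

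If $|\lambda-\lambda_0|\le1/(2C_1)$, the right side tends to zero as $L\to\infty$. After finitely many such steps we reach $\lambda=1$. ∎

*Proof of sufficiency.* Let $\mathcal N$ be the set of probability mixtures of monomials, and take

$$\rho(a)=\lim_{L\to\infty}\limsup_{n\to\infty}\ \inf\{\|a_n-b\|:\ |b|\le L\nu\text{ for some }\nu\in\mathcal N\}.$$

Since $\mathcal N$ is convex and closed under products, $\rho$ has the required properties.

We claim that $(D_k(q_n)Q_*^n)$ is null if $\|q_n\|_2=O(n^{k/2})$. We may assume that $q_n$ is supported in one box $\prod_{i\le k}S_{a_i}$. Then $D_k(q_n)$ has a density $\tilde q_n$ with respect to $\bigotimes_i\mu_{a_i}$ that is centered in each variable and has $L^2$ norm at most $\|q_n\|_2$.

Let $\ell=\lfloor\delta n\rfloor$, with $\delta>0$ small. Outside an event of exponentially small probability, each cell receives at least $k\ell$ records. Thus $Q_*^n$ equals $\nu_n\prod_i\mu_{a_i}^{\ell-1}$, with $\nu_n\in\mathcal N$, up to an exponentially small error. The measure $D_k(q_n)\prod_i\mu_{a_i}^{\ell-1}$ is the image of the measure with density

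$$\ell^{-k}\sum_{l_1,\dots,l_k\le \ell}\tilde q_n(X_{1l_1},\dots,X_{kl_k})$$

relative to $k$ independent samples of size $\ell$ from the $\mu_{a_i}$. The summands are orthogonal, so the second moment is at most $\ell^{-k}\|q_n\|_2^2=O(1)$. Truncating this density proves the claim.

Now multiply (A.13) by $nQ_*^{n-1}$. In a first order term, divide the factor $n$ and the power of $Q_*$ evenly between the two factors. One factor is null by the claim, and the other is a bounded combination of monomials by (A.9). Second order terms are null by the claim and (C1). In a term of order $k\ge3$, split the kernel according to whether $p_k\le(Ln)^{k-1}$. By (A.5), the claim applies to the lower part, while the upper part has norm at most $C/L$. Letting $L\to\infty$ shows that the term is null. By Lemma A.5, $(P^n)$ is null.

Suppose that $Q_*^n(E_n)\to0$. For a vector $x$ of cell counts, let $\mu^x$ be the corresponding monomial. Let $E_n'$ be the event that the counts satisfy $\mu^x(E_n)\le\epsilon$. The counts have the same law under $P^n$ and $Q_*^n$, so $P^n(E_n')\to1$. Also $\nu(E_n\cap E_n')\le\epsilon$ for every $\nu\in\mathcal N$. If $|b_n|\le L\nu_n$ with $\nu_n\in\mathcal N$, then

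$$\limsup P^n(E_n)\le\limsup\|P^n-b_n\|+L\epsilon .$$

Let $\epsilon\to0$ and then $L\to\infty$. Thus $P^n$ is contiguous to $Q_*^n$.

It remains to compare $Q_*^n$ with $Q^n$. They have the same conditional law given the $\mathcal S_*$-counts. We use the lattice local limit theorem (Bhattacharya and Rao, 1976, Section 22). Consider a sum of $n$ independent copies of a bounded integer vector with mean $\bar v$, whose support differences generate a lattice of rank $r$ and covolume $v$. Uniformly on the lattice coset carrying the sum, its point probabilities are

$$n^{-r/2}\{v\,\phi((x-n\bar v)/\sqrt n)+o(1)\},$$

where $\phi$ is the limiting normal density on the span of the lattice.

The count vectors of one subject have the same mean under $Q_*$ and $Q$, and the first support is contained in the second. By (C3), a linear function that is constant on the first support depends only on the $\mathcal S_0$-counts, and so is constant on the second. The two ranks are therefore equal. Hence, for each $L$, the likelihood ratio is eventually bounded on $\{|x-n\bar v|\le L\sqrt n\}$. Contiguity follows by tightness.

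*Proof of necessity.* If $P$ is not absolutely continuous, then with $P^n$-probability tending to one some $m$ records form a point of a fixed $\mu^{\otimes m}$-null set. This has $Q^n$-probability zero.

If (C3) fails for $g$, the sum of $g$ over all records is constant under $P^n$. Under $Q^n$ it is a sum of $n$ independent, identically distributed terms of positive variance. It equals that constant with probability tending to zero.

Suppose that $p_2\notin L^2$. Let $\mathcal S_l$ be increasing partitions that refine $\mathcal S_0$ and generate the $\sigma$-field. Write $G_ng=N^{-1/2}\sum g(Z)$, the sum running over all records. Let $X_n$ be the vector of values of $G_n$ on an orthonormal basis of the centered $\mathcal S_l$-measurable functions. Its limits under $P^n$ and $Q^n$ are normal, with covariances $\Sigma$ and $\Sigma'$ of operator norm at most $m$. The Frobenius norm of $\Sigma-\Sigma'$ is

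$$F_l=(m-1)\|E(p_2\mid\mathcal S_l^2)-E(p_2\mid\mathcal S_0^2)\|_2\to\infty .$$

Under the two limits, $X^T(\Sigma-\Sigma')X$ has means differing by $F_l^2$ and variances at most $2m^2F_l^2$. Letting $l$ increase slowly with $n$ gives a test whose two errors vanish.

Finally, fix $k\ge3$ and put $b_n=nP(p_k>n^{k-1})$. Then $\mu^{\otimes k}(p_k>n^{k-1})\le b_nn^{-k}$. Let $E^{(n)}$ be the event that some $k$ distinct records satisfy $p_k>n^{k-1}$. For any number $n'$ of subjects and any partition $\mathcal S$,

$$P^{n'}(E^{(n)})\ge1-e^{-n'b_n/n},\qquad P_{\mathcal S}^{n'}(E^{(n)})\le\{(mn')^k+C_{\mathcal S}(n')^{k-1}\}b_nn^{-k}. \tag{A.15}$$

The second bound counts separately the tuples from distinct subjects and the remaining tuples, whose densities are bounded. If $b_n\to\infty$ along a subsequence, take $\mathcal S=\mathcal S_0$ and $n'=\lceil n/\sqrt{b_n}\rceil\ge\sqrt n$. The first bound tends to one, and the second is $O(b_n^{1-k/2})\to0$. This completes the proof of Theorem 2.1. ∎

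### A.2 Proof of Theorem 3.1

Assume the conditions, and let $\mathcal S_l$ be increasing, generating partitions that refine $\mathcal S_*$. Redrawing every record within its cell defines a linear, multiplicative contraction $a\mapsto a_{\mathcal S_l}$ on $\mathcal M$. It fixes the monomials and sends $D_k(q)$ to $D_k(E(q\mid\mathcal S_l^k))$. Hence Lemma A.5 applies to

$$\rho(a)=\limsup_{l\to\infty}\limsup_{n\to\infty}\|a_n-(a_n)_{\mathcal S_l}\| .$$

Multiply (A.13) by $nQ_*^{n-1}$. By (A.6), (A.9) and Lemma A.4, redrawing changes a term of order $k\le2$ with kernel $q$ by at most $C\|q-E(q\mid\mathcal S_l^k)\|_2$. This tends to zero as $l\to\infty$. Terms of order $k\ge3$ tend to zero in norm, by the last statement of Lemma A.3. Thus

$$\lim_{l\to\infty}\limsup_{n\to\infty}\|P^n-P_{\mathcal S_l}^n\|=0. \tag{A.16}$$

Conversely, choose $\mathcal S_0$ with $\limsup\|P^n-P_{\mathcal S_0}^n\|<2$. Theorem 2.1 gives (C1), (C2) and (C3). If (C2′) fails, then for some $k$ we have $b_n\to b\in(0,\infty)$ along a subsequence. Take $n'=\lceil\delta n\rceil$ in (A.15). Along this subsequence,

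$$\liminf\{P^{n'}(E^{(n)})-P_{\mathcal S}^{n'}(E^{(n)})\}\ge1-e^{-\delta b}-(m\delta)^kb. \tag{A.17}$$

For small $\delta$ the right side is positive and does not depend on $\mathcal S$. This is a contradiction. ∎

### A.3 Proof of Theorem 3.2

We begin with (ii), following the usual proof of the convolution theorem. Under $Q^n$,

$$\log (dQ_h^n/dQ^n)=G_nh-\|h\|_2^2/2+o_P(1).$$

By (3.1) and Le Cam's third lemma, any subsequential limit $(T,G)$ of $(T_n,G_nh)$ satisfies

$$E\exp\{it^TT+uG-u^2\|h\|_2^2/2\}=\hat\nu(t)\exp\{iu\langle t^T\psi,h\rangle\}$$

for real $u$, where $\hat\nu$ is the characteristic function of $\nu$. Both sides are entire in $u$. Taking $u=i$ gives

$$E_{Q^n}\exp\{it^TT_n+iG_nh\}\to\hat\nu(t)\exp\{-\langle t^T\psi,h\rangle-\|h\|_2^2/2\}.$$

This extends to all centered $h\in L^2$ by approximation. Replace $h$ by $h-t^T\psi$. It follows that $U_n=T_n-G_n\psi$ has a limit law $\nu_0$ and is asymptotically independent of any finitely many values of $G_n$.

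Define $\mathcal S_l$, $X_n$ and $\Sigma$ as in A.1. By (C3′), the support differences of a subject's count vector generate all integer vectors with sum zero. Otherwise, a character of the quotient would give a nonconstant conserved phase. The local limit theorem then yields, under $Q^n$,

$$dP_{\mathcal S_l}^n/dQ^n=\varphi_l(X_n)+o_P(1),$$

where $\varphi_l$ is the ratio of the $N(0,\Sigma)$ density to the $N(0,I)$ density. By the third lemma, $(U_n,X_n)$ converges to $\nu_0\otimes N(0,\Sigma)$ under $P_{\mathcal S_l}^n$. With $\psi_l=E(\psi\mid\mathcal S_l)$,

$$\big|E_{P^n}e^{it^TT_n}-E_{P_{\mathcal S_l}^n}e^{it^T(U_n+G_n\psi_l)}\big|\le\|P^n-P_{\mathcal S_l}^n\|+|t|\sqrt m\,\|\psi-\psi_l\|_2 .$$

Let $n\to\infty$ and then $l\to\infty$. By (A.16), this proves (ii). If $p_2=1$, then $\varphi_l=1$, and hence $\|P^n-Q^n\|\to0$, as stated in Section 3.3.

The argument also applies along subsequences. Taking $T_n=1_{E_n}$ and $\psi=0$ along any subsequence on which $Q^n(E_n)$ converges proves sufficiency in (i).

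For necessity, note that events with $Q^n(E_n)\to0$ are local. So $P^n$ is contiguous to $Q^n$, and (C1), (C2) and (C3) hold.

The events in (A.17) are also local. Indeed, put $\epsilon=\|h\|_\infty/\sqrt N$. Each of $\mu$ and $(1+h/\sqrt N)\mu$ dominates $1-\epsilon$ times the other. Either sample can thus be generated from the other by retaining each record independently with probability $1-\epsilon$ and redrawing the rest. A witnessing $k$-tuple survives with probability at least $1-k\epsilon$. Hence (A.17), with the trivial partition, forces (C2′).

Suppose that $\chi$ is a nonconstant conserved phase, with $\prod_j\chi(Z_j)=c$. By Lemma A.1, there is a least $L\ge2$ for which $\chi^L$ is constant. Let $V_n$ be $c^{-n}$ times the product of $\chi$ over all records. Then $V_n=1$ under $P^n$. Under every $Q_h^n$ we have $V_n^L=1$ and

$$Q_h^n(V_n=1)=L^{-1}\sum_{l=0}^{L-1}EV_n^l\to1/L,$$

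since $|\int\chi^ld\mu|<1$ for $0<l<L$. These events are local and their probabilities do not carry over. Thus (C3′) holds. ∎

### A.4 Proofs of the results in Section 4

*Proof of Theorem 4.1.* Given the times, $p_k$ is, up to a factor bounded above and away from zero, the ratio of the $N(0,\mathbf R_k)$ density to the $N(0,I)$ density. Here $\mathbf R_k$ is a principal submatrix of $\mathbf R$. The integral of the $k/(k-1)$th power of this ratio under $N(0,I)$ is

$$(\det\mathbf R_k)^{-1/\{2(k-1)\}}\ \det\{(kI-\mathbf R_k)/(k-1)\}^{-1/2}. \tag{A.18}$$

Let $\lambda=\lambda_{\min}(\mathbf R)$. The eigenvalues of $\mathbf R_k$ are at least $\lambda$ and sum to $k$. Therefore $\det\mathbf R_k\ge\lambda^{k-1}$, the largest eigenvalue is at most $k-(k-1)\lambda$, and the others are at most $k/2$. So (A.18) is at most $C/\lambda$, which gives (C1) and (C2′). Positivity of $p_m$ gives (C3′). For $k=2$, (A.18) equals $(1-R_{12}^2)^{-1}$, and the pair law is singular where $|R_{12}|=1$. This proves the second assertion and the failure for $a\ge1$.

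For $a<1$, the function $r(u)=\exp(-\theta u^a)$ is convex and has the Pólya representation

$$r(u)=\int_0^\infty(1-u/w)_+\,wr''(w)\,dw .$$

Each triangular kernel is nonnegative definite. It gives the identity matrix when $w$ is at most the smallest gap $\delta$ between the times. Hence

$$\lambda\ge1-r(\delta)+\delta r'(\delta)\ge(1-a)\theta e^{-\theta}\delta^a .$$

Since $E\delta^{-a}<\infty$, the proof is complete. ∎

*Proof of Corollary 4.1.* We use Le Cam's discretization device. Let $\mathbf b_n=O(n^{-1/2})$ be deterministic. The law of the full data with errors $\varepsilon_{ij}-\mathbf b_n^T\mathbf x_{ij}$ has Kullback–Leibler divergence $O(n|\mathbf b_n|^2)=O(1)$ from the law with errors $\varepsilon_{ij}$. It is therefore contiguous to that law. By Theorems 2.1 and 4.1, the conclusion holds with $\boldsymbol\beta+\mathbf b_n$ in place of $\widehat{\boldsymbol\beta}$. With probability arbitrarily close to one, $\widehat{\boldsymbol\beta}$ is one of boundedly many such grid points. A union bound completes the proof. ∎

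*Proof of Corollary 4.2.* We check (3.1) with $\psi=0$. The assumptions on $\mathbf A$ persist under $Q_h^n$ by contiguity. Given the times, the errors are independent, with means $O(N^{-1/2})$, variances $\sigma^2+O(N^{-1/2})$ and bounded fourth moments, all uniformly. Centering them changes the quadratic form by $O_P(1)$. The diagonal part is then $\sigma^2\operatorname{tr}\mathbf A+O_P\{(\sum_iA_{ii}^2)^{1/2}\}$.

By de Jong (1987, Theorem 5.2), a quadratic form with zero diagonal, in independent standardized variables with bounded fourth moments, is asymptotically normal if the ratio of its operator norm to its Frobenius norm tends to zero. This applies to the off-diagonal part, whose variance is $2\sigma^4\operatorname{tr}\mathbf A^2\{1+o_P(1)\}$. The result follows from Theorem 3.2. ∎
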